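# A Curvature Dichotomy for Maslov-Quantized Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Graph Isomorphism Network (GIN) with a single channel approximates the Bellman-Ford algorithm to any precision, once its input and output pass through the Maslov quantization maps. We ask which other recursions $x_v\leftarrow\min_u f(x_u,w_{uv})$ can be treated in this way when the encoders and the decoder are chosen freely. For smooth increasing $f$, the answer is decided by one differential invariant, the curvature of the web of $f$. If it vanishes, one channel suffices. Otherwise, precision $c$ on graphs of in-degree at most $\Delta$ takes $\min\{\Delta,c^{-1/2}\}$ channels, up to a polylogarithmic factor in $1/c$.

## 1 Introduction

Many *dynamic programming* (DP) algorithms on a weighted graph have the form

$$x_v^{(k+1)}=\min_{u\in N(v)}f\big(x_u^{(k)},w_{uv}\big),\tag{1}$$

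where $N(v)$ is the set of in-neighbors of $v$ and the *rule* $f$ extends a partial solution along an edge. Bellman-Ford uses $f=x+w$, discounted costs use $f=w+\gamma x$, and earliest arrival under a congestion profile $\tau$ uses $f=x+w\,\tau(x)$.

The resemblance between eq. (1) and Graph Neural Networks (GNNs) underlies the theory of algorithmic alignment [6, 16], as well as recent guarantees for networks with *min* aggregation [10, 11, 14]. Bacciu, Landolfi, and Numeroso [2] showed that *sum* aggregation is enough for shortest paths. They encode each weight as a scalar entry $e^{-w/h}$ of the adjacency matrix, run a one-channel GIN [15], and decode with a logarithm. They propose this as a framework for min-aggregated DP in general, but their proofs concern the rule $x+w$.

Known lower bounds for sum aggregation do not say how far the framework reaches. They concern exact representation [4, 13], specially constructed set functions [13], or unbounded degrees [12]. In fact, on bounded degrees, the single message $e^{-f(x,w)/h}$ approximates eq. (1) for every rule. A GIN cannot send this message in general, because the edge weight acts only by multiplication.

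We determine the cost of this restriction. Let $m_f(c,\Delta)$ be the least width at which a GIN layer, with the best encoders and decoder, performs one step of eq. (1) within error $c$ on in-degrees up to $\Delta$. For $f\in C^3$ with $f_x,f_w>0$, put

$$K_f=\partial_x\partial_w\ln(f_x/f_w).$$

We prove that $m_f(c,\Delta)=1$ for all $c$ and $\Delta$ if $K_f\equiv0$. For every other such rule, all small $c$, and all $\Delta\ge2$,

$$\min\Big\{\Delta,\ \frac{c^{-1/2}}{C\ln^{13/2}(1/c)}\Big\}\ \le\ m_f(c,\Delta)\ \le\ \min\big\{2\Delta,\ Cc^{-1/2}\big\},\tag{2}$$

where $C$ depends only on $f$. The rules that admit bounded width are therefore exactly those obtained from $x+w$ by changing the scales of the state, the weight, and the result. To our knowledge, no lower bound above one was previously known in this setting.

## 2 Background on quantization and webs

**Quantized layers.** States and weights range over nondegenerate compact intervals $X$ and $W$. Fix $\Delta\ge2$. A *neighborhood* is a list $\nu=((x_i,w_i))_{i=1}^n$ in $X\times W$ with $1\le n\le\Delta$, and its *value* is $F(\nu)=\min_i f(x_i,w_i)$.

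A *layer of width $m$* consists of a continuous edge encoder $Q:W\to\mathbb R$, a node encoder $\phi:X\to\mathbb R^m$, and a decoder $D:\mathbb R^m\to\mathbb R$. It has *precision $c$* if

$$\Big|D\Big(\sum_iQ(w_i)\phi(x_i)\Big)-F(\nu)\Big|\le c\qquad\text{for every }\nu.$$

The least width of such a layer is $m_f(c,\Delta)$. This is the GIN update $\mathrm{MLP}((1+\epsilon)\mathbf X+\mathbf A\mathbf X)$, with entries $Q(w_{uv})$ in $\mathbf A$ and the MLP absorbed into $D$. The self term plays no role: our constructions take $\epsilon=-1$, and our lower bounds keep the state of the receiving node fixed.

All three maps may depend on $f$, $c$, and $\Delta$. The lower bounds assume nothing about $\phi$ and $D$, and $Q$ need not be positive or monotone. The constructions use continuous maps, so ReLU networks realize them with arbitrarily small extra error.

The Maslov maps are $Q_h(s)=e^{-s/h}$ and $D_h(y)=-h\ln y$. For at most $\Delta$ numbers $s_i$,

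$$\min_i s_i-h\ln\Delta\ \le\ D_h\Big(\sum_iQ_h(s_i)\Big)\ \le\ \min_i s_i.\tag{3}$$

**Curvature of a rule.** Unless stated otherwise, $f\in C^3(X\times W)$ and $f_x,f_w>0$. Write

$$r=f_x/f_w,\qquad \omega=\partial_w\ln r,\qquad K_f=\partial_x\omega,$$

and fix $R\ge1$ with $1/R\le r\le R$. The level curves of $x$, $w$, and $f$ form a *3-web*, whose curvature is $K_f$ up to a nonvanishing factor [3]. We call $f$ *flat* if $K_f\equiv0$, and *curved* otherwise.

The rules $w+\gamma x$, $xw$, and $(x^p+w^p)^{1/p}$ are flat on positive arguments. The congestion rule has $K_f=\tau''/(1+w\tau')^2$, so it is curved unless $\tau$ is affine.

## 3 Width requirements of GNNs

**Flat rules.** The construction of [2] extends to flat rules through Saint-Robert's classical criterion for additivity, whose short proof we include.

**Proposition 1.** *If $f$ is flat, then $m_f(c,\Delta)=1$ for all $c>0$ and all $\Delta$.*

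*Proof.* Flatness gives $\ln r=\alpha(x)-\beta(w)$. Choose $a,b$ with $a'=e^\alpha$ and $b'=e^\beta$. In the coordinates $(a,b)$, the domain is a rectangle and the two partial derivatives of $f$ agree. Hence $f=G(a(x)+b(w))$ with $G$ continuous and increasing. Extend $G$ by constants, and take $\phi=Q_h\circ a$, $Q=Q_h\circ b$, and $D=G\circ D_h$. By eq. (3), a small enough $h$ gives precision $c$. □

The conclusion passes to uniform limits of flat rules, such as the bottleneck rule $\max(x,w)$.

**General rules.** We approximate an arbitrary rule by a minimum of additive ones, using quadratic basis functions as in the max-plus method of Fleming and McEneaney [8]. The resulting exponent is known to be optimal for that dictionary in one dimension [9]. Proposition 3 will show that no choice of encoders and decoder improves it.

**Proposition 2.** *There is $C=C(f)$ such that $m_f(c,\Delta)\le\min\{2\Delta,Cc^{-1/2}\}$ for $0<c\le1$.*

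*Proof.* Choose $C_0$ so that the first-order Taylor remainder of $f$ for a displacement $(u,v)$ is at most $C_0(|u|+|v|)^2$. Put $A=1+C_0(R+2)^2/\min f_w$. For $0<\varepsilon\le1$, choose $m=O(1/\varepsilon)$ numbers $p_i$ such that every value of $r(x,w)-2Ax$ is within $\varepsilon$ of one of them. Define

$$a_i(x)=p_ix+Ax^2,\qquad G_i(s)=\max\{f(x,w):a_i(x)+w\le s\},$$

extending $G_i$ by a constant to the left of its domain. Each $G_i$ is nondecreasing. It is right-continuous by compactness and left-continuous by convexity of $a_i(x)+w$. By definition, $G_i(a_i(x)+w)\ge f(x,w)$.

Fix $(x,w)$ and choose $i$ with $|p_i+2Ax-r(x,w)|\le\varepsilon$. Let $(x+u,w+v)$ attain $G_i(a_i(x)+w)$. The constraint gives

$$r(x,w)\,u+v\le\varepsilon|u|-Au^2,$$

so $v\le(R+1)|u|$. Since $f(x+u,w+v)\ge f(x,w)$, the mean value theorem gives $v\ge-R|u|$. Taylor's formula now yields

$$f(x+u,w+v)-f(x,w)\le f_w(x,w)\,(\varepsilon|u|-u^2)\le\tfrac14\varepsilon^2\max f_w.$$

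For a suitable $\varepsilon$ of order $\sqrt c$, the function $\min_iG_i(a_i(x)+w)$ is therefore within $c/2$ of $f$. Take $Q=Q_h$, $\phi_i=Q_h\circ a_i$, and $D(\mathbf y)=\min_iG_i(D_h(y_i))$. The minima over channels and over neighbors commute, so eq. (3) gives precision $c$ for small $h$.

For width $2\Delta$, keep $Q_h$ and use the standard moment encoding $\phi(x)=(1,x,\dots,x^{2\Delta-1})$ (compare [1]). By the Vandermonde determinant, the aggregated vector determines the measure with mass $Q_h(w_j)$ at each $x_j$. It therefore determines the output of the preceding layer. The dependence is continuous because the space of neighborhoods is compact. □

If $f(X\times W)\subseteq X$, these layers can be stacked by clipping each output to $X$ and encoding it again. On graphs with in-degrees between $1$ and $\Delta$, the error after $k$ steps is at most $c\sum_{i<k}(\max f_x)^i$.

**A criterion for linear independence.** For the lower bound, fix any layer of precision $c$. Let $w^\circ=\max W$, and define

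$$\mu=\frac{3c}{\min f_w},\qquad q(w)=\max_{w\le w'\le w^\circ}|Q(w')-Q(w^\circ)|,\qquad g=-\ln q.$$

Raising a weight by $\mu$ raises $f$ by at least $3c$, whereas neighborhoods with the same aggregated vector have values within $2c$. The function $g$ is nondecreasing. Part (b) below is a robust analogue of the fact that tropical rank bounds ordinary rank from below [5].

**Lemma 1.** *(a) If $w,w+\mu\in W$, then $q(w)>q(w+\mu)$.*

*(b) Take at most $\Delta$ points $(x_i,w_i)$. Suppose there are weights $s_{ij}\le w^\circ-2\mu$ with $f(x_j,s_{ij})=f(x_i,w_i)$, and real numbers $a_i$ such that*

$$g(s_{ij}+\mu)-g(w_i)<a_j-a_i\qquad(i\ne j).\tag{4}$$

*Then the vectors $\phi(x_i)$ are linearly independent.*

*Proof.* By continuity, $|Q-Q(w^\circ)|$ takes every value of $[0,q(s)]$ on $[s,w^\circ]$.

(a) Otherwise, some $w'\ge w+\mu$ satisfies $Q(w)-Q(w^\circ)=\pm(Q(w')-Q(w^\circ))$. Give all neighbors the same state. With the plus sign, the weight lists $(w)$ and $(w')$ have the same aggregated vector. With the minus sign, so do $(w,w')$ and $(w^\circ,w^\circ)$. In both cases the values differ by at least $3c$, a contradiction.

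(b) Suppose $\sum_jz_j\phi(x_j)=0$ with $\mathbf z\ne0$, and let $i$ maximize $|z_i|e^{a_i}$. Multiply $\mathbf z$ by a nonnegative number so that $|z_i|=|Q(w_i)-Q(w^\circ)|$. For $j\ne i$, eq. (4) gives

$$|z_j|\le e^{a_i-a_j}q(w_i)<q(s_{ij}+\mu).$$

Hence some $w'_j\ge s_{ij}+\mu$ has $|Q(w'_j)-Q(w^\circ)|=|z_j|$. Put $w_i'=w_i$. Order each pair $(w'_j,w^\circ)$ as $(w_j^+,w_j^-)$ so that $Q(w_j^+)-Q(w_j^-)=z_j$.

The neighborhoods $((x_j,w_j^+))_j$ and $((x_j,w_j^-))_j$ have the same aggregated vector. One of them contains $(x_i,w_i)$, so its value is at most $f(x_i,w_i)$. In the other, every neighbor $j$ has weight at least $s_{ij}+\mu$, so its value is at least $f(x_i,w_i)+3c$. This is a contradiction. □

**Regularizing the edge encoder.** The function $g$ changes with $c$ and may be irregular at every scale. We replace it by a convex majorant, in a coordinate chosen from a one-parameter family.

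Let $I=[0,\ell]$, where $\ell$ is a multiple of $\mu$, and let $g$ be strictly increasing on the grid $\Gamma=\mu\mathbb Z\cap I$. For $|\kappa|\ell\le1/200$, set

$$\theta_\kappa(s)=\int_0^se^{-\kappa u}\,du,\qquad\text{so that }0.99\le\theta_\kappa'\le1.01\text{ on }I.$$

A *$\kappa$-majorant* is a function $\Phi:I\to\mathbb R$ with $\Phi\ge g$ on $\Gamma$ that is convex and piecewise affine in $\theta_\kappa$, with breakpoints in $\Gamma$. Its *slope* is $d\Phi/d\theta_\kappa$, and its *pieces* are the maximal closed intervals on which it is affine in $\theta_\kappa$. Its *contacts* are the grid points where $\Phi=g$. The majorant below is a discrete version of the price function of Dworczak and Martini [7].

**Lemma 2.** *There is a $\kappa$-majorant with positive slopes such that:*

*(a) the union of any two consecutive pieces contains a contact;*

*(b) every piece $P$ of length $|P|\ge12\mu$ contains a contact at distance at least $|P|/6$ from both of its ends.*

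*Proof.* Write $\theta=\theta_\kappa$ and let $\Phi$ minimize $\sum_\Gamma\Phi$, which is a feasible and bounded linear program. Each perturbation below uses a small $\varepsilon>0$ and is interpolated affinely in $\theta$ between grid points.

Let $b$ be the largest grid point at which $\Phi$ is minimal. If $b>0$, replace $\Phi$ on $[0,b]$ by $\Phi(b)-\varepsilon(\theta(b)-\theta(s))$. This is a majorant because $g$ is strictly increasing, and it has a smaller sum. Thus $b=0$ and all slopes are positive.

If (a) fails, subtract a small multiple of the hat function supported on the two pieces. Their outer ends are strict breakpoints or ends of $I$, so convexity is preserved. This contradicts minimality.

If (b) fails, let $o$ be the midpoint of $P$. Define $v(s)=|\theta(s)-\theta(o)|-0.3|P|$ on $\Gamma\cap P$, and $v=0$ on the rest of $\Gamma$. Every contact in $P$ is more than $|P|/3$ from $o$. Hence $v>0$ at these contacts and at the ends of $P$. Since those ends are strict breakpoints or ends of $I$, the function $\Phi+\varepsilon v$ is a majorant. But the mean of $v$ on $\Gamma\cap P$ is at most $1.01(|P|+\mu)/4-0.3|P|<0$, again contradicting minimality. □

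Comparing majorants for nearby values of $\kappa$ gives a scale at which there are both many contacts and many increases of slope.

**Lemma 3.** *Let $\eta>0$ and $\kappa_j=\kappa_0+j\eta$, with $|\kappa_j|\ell\le1/200$ for $0\le j\le J$. Suppose $\sigma_0\ge12\mu$ and $500\sigma_0\le\ell<2^J\sigma_0$. Then there are $j\in\{1,\dots,J\}$, a scale $\sigma\in\{\sigma_0,2\sigma_0,4\sigma_0,\dots\}$ with $\sigma\le\ell$, and a $\kappa_j$-majorant with positive slopes and contacts $y_1<\dots<y_N$, such that:*

*(a) each interval $[y_n-\sigma/6,y_n+\sigma/6]$ lies in $I$, and in a single piece if $\sigma>\sigma_0$;*

*(b) for each $n<N$, the slope grows by a factor of at least $e^{\eta\sigma}$ across some interval $H_n\subseteq[y_n+\sigma,y_{n+1}-\sigma]$;*

*(c) there is a set $B$ of at least $\ell/(10^4J^2\sigma)$ indices such that $y_{n'}-y_n\le10^4J^2\sigma(n'-n)$ for all $n<n'$ in $B$.*

*Proof.* Let $\Phi_j$ be the $\kappa_j$-majorant of Lemma 2.

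*Choosing the scale.* For $y\in[\ell/3,2\ell/3]$, let $S_j(y)$ be the largest $\sigma\in\{\sigma_0,2\sigma_0,4\sigma_0,\dots\}$ such that some piece $P$ of $\Phi_j$ has $|P|\ge\max\{\sigma,\operatorname{dist}(y,P)\}$. If there is none, put $S_j(y)=\sigma_0$. At most $J$ values are possible, so $S_0(y),\dots,S_J(y)$ cannot be strictly decreasing. By the pigeonhole principle, there are $j\ge1$, a scale $\sigma$, and a set $Y$ of measure at least $\ell/(3J^2)$ on which

$$S_{j-1}(y)\le S_j(y)=\sigma.$$

If $\sigma>\ell/500$, then $\Phi_j$ has a piece of length at least $\sigma$, and Lemma 2(b) proves the claim with $N=1$. Assume from now on that $\sigma\le\ell/500$, so that $[y-160\sigma,y+160\sigma]\subseteq I$ for $y\in Y$.

*Finding contacts.* Fix $y\in Y$. Every piece of $\Phi_{j-1}$ or $\Phi_j$ satisfies $|P|\le\max\{2\sigma,\operatorname{dist}(y,P)\}$. For $2\sigma\le u\le20\sigma$, a piece containing $y+u$ therefore ends by $y+2u$, and the next two end by $y+4u$ and $y+8u$. By Lemma 2(a), each majorant has a contact in $[y+u,y+8u]$, and likewise in $[y-8u,y-u]$.

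It follows that $\Phi_j$ has a contact $y^*$ that satisfies (a) and lies within $16\sigma$ of $y$. If $\sigma=\sigma_0$, take $u=2\sigma$. Otherwise, apply Lemma 2(b) to the piece defining $S_j(y)$. Taking $u=20\sigma$ also gives contacts of $\Phi_{j-1}$ at points

$$p\in[y-160\sigma,y-20\sigma],\qquad p'\in[y+20\sigma,y+160\sigma].$$

*Growth of the slope.* We have $\Phi_j\ge\Phi_{j-1}$ at $p$ and $p'$, and $\Phi_j\le\Phi_{j-1}$ at $y^*$. Let $\lambda>0$ be a one-sided slope of $\Phi_{j-1}$ at $y^*$. Recall that $\Phi_{j-1}$ is convex in $\theta_{\kappa_{j-1}}$, and that $d\theta_{\kappa_{j-1}}/d\theta_{\kappa_j}=e^{\eta s}$.

With averages taken with respect to $d\theta_{\kappa_j}$, the average slope of $\Phi_j$ on $[p,y^*]$ is thus at most $\lambda e^{\eta y^*}$. On $[y^*,p']$ it is at least $\lambda$ times the average of $e^{\eta s}$. By Jensen's inequality, this is at least $\lambda e^{\eta y^*+\eta(p'-y^*)/3}$. Since $p'-y^*\ge4\sigma$, the slope grows by at least $e^{\eta\sigma}$ across $[p,p']$.

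*Selecting the points.* List a maximal $400\sigma$-separated subset of $Y$ in increasing order. It has at least $\ell/(2400J^2\sigma)$ points. Take the contacts $y^*$ of the odd-numbered points and the intervals $[p,p']$ of the even-numbered ones. This gives (a) and (b), with $N\ge\ell/(5000J^2\sigma)$.

Finally, the sequence $b_n=n-Ny_n/(2\ell)$ rises by at most $1$ at each step, and $b_N-b_1\ge N/2-1$. The set $B$ of indices at which it equals its running maximum therefore has at least $N/2$ elements. For $n<n'$ in $B$ we have $y_{n'}-y_n\le(2\ell/N)(n'-n)$, which gives (c). □

**Curved rules.** The edge encoder decides which $\kappa_j$ comes out of Lemma 3. Curvature lets us answer with a range of states in which $\omega$ lies just below that value.

**Proposition 3.** *If $f$ is curved, there are $C,c_0>0$, depending only on $f$, such that for $0<c<c_0$ and $\Delta\ge2$,*

$$m_f(c,\Delta)\ge\min\Big\{\Delta,\ \frac{c^{-1/2}}{C\ln^{13/2}(1/c)}\Big\}.$$

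*Proof.* Choose an interior point where $K_f\ne0$, and translate the weights so that its weight is $0$. On some compact interval $X_0$ in the interior of $X$, the function $\omega(\cdot,0)$ takes every value of an interval $[\kappa_0,\kappa_0+\eta_0]$ with $\eta_0>0$. Let $L$ bound $|\omega_x|$ and $|\omega_w|$. Set

$$J=\lceil\log_2(1/c)\rceil,\quad \eta=\frac{\eta_0}{J},\quad \zeta=\frac{\eta}{10^6J^2},\quad \delta=3R\sqrt{\mu/\zeta},\quad \sigma_0=16R\delta,\quad \beta=\frac{3R\mu}{\delta}.$$

Note that $\zeta\delta/R=3\beta$. Let $\ell$ be the largest multiple of $\mu$ not exceeding $\zeta/(2L)$.

As $c\to0$, we have $\mu\asymp c$, $\delta\asymp J^{3/2}\sqrt c$, and $\ell\asymp J^{-3}$. For small $c$, therefore, $[0,\ell+\mu]\subseteq W$, $X_0-[0,\ell]\subseteq X$, $\sigma_0\ge32\mu$, and $\beta\le1/2$. The hypotheses of Lemma 3 also hold, with $g$ finite and strictly increasing on $\Gamma$ by Lemma 1(a).

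Take $\Phi$, $\kappa=\kappa_j$, $\sigma$, $y_n$, and $B$ from Lemma 3. Choose $\bar x\in X_0$ with $\omega(\bar x,0)=\kappa-2\zeta$. The function $E(\xi,s)=e^{-\kappa s}r(\bar x-\xi,s)$ then satisfies

$$-3\zeta\le\partial_s\ln E\le-\zeta\qquad\text{on }[0,\ell]^2.\tag{5}$$

*The test points.* List the elements of $B$ in increasing order, repeating each one $\sigma/\sigma_0$ times. Call the list $n(0),\dots,n(M-1)$. Then

$$M\ge\frac{\ell}{10^4J^2\sigma_0}\ge\frac{c^{-1/2}}{C\ln^{13/2}(1/c)}.$$

Lemma 3(b) gives $y_{n+1}-y_n\ge2\sigma$, so $M\delta\le N\sigma\le\ell$. For $i\le j$ we also have

$$R(j-i)\delta\le\big(n(j)-n(i)+1\big)\,\sigma/16.\tag{6}$$

Put $x_i=\bar x-i\delta$ and $w_i=y_{n(i)}$. Parametrize the level curve of $f$ through $(x_i,w_i)$ as $(\bar x-\xi,s_i(\xi))$, so that

$$s_i(i\delta)=w_i,\qquad s_i'(\xi)=r(\bar x-\xi,s_i(\xi))\in[1/R,R].$$

By eq. (6), this curve is defined for $0\le\xi\le(M-1)\delta$, with $s_i(\xi)\in[y_1-\sigma/16,\,y_N+\sigma/16]$. In particular, $s_i(\xi)$ and $s_i(\xi)+2\mu$ lie in $I$. Write $s_{ij}=s_i(j\delta)$, so that $f(x_j,s_{ij})=f(x_i,w_i)$.

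*Comparing increments.* We claim that, whenever $i<l\le j$,

$$\Phi(s_{il}+2\mu)-\Phi(s_{i,l-1})\ <\ \Phi(s_{jl})-\Phi(s_{j,l-1}+2\mu).\tag{7}$$

The two sides are the increments of $\Phi$ on $U=[s_{i,l-1},s_{il}+2\mu]$ and $V=[s_{j,l-1}+2\mu,s_{jl}]$. Let $\Lambda_U$ be the largest slope on $U$, and $\Lambda_V$ the smallest slope on $V$. Define

$$T_i=\theta_\kappa(s_{il})-\theta_\kappa(s_{i,l-1})=\int_{(l-1)\delta}^{l\delta}E(\xi,s_i(\xi))\,d\xi,$$

and define $T_j$ in the same way. Both are at least $0.99\,\delta/R$. The left side of eq. (7) is therefore at most $(1+\beta)\Lambda_UT_i$, and the right side is at least $(1-\beta)\Lambda_VT_j$. Since $e^{3\beta}(1-\beta)>1+\beta$ for $0<\beta\le1/2$, it suffices to prove

$$\Lambda_VT_j\ge e^{\zeta\delta/R}\Lambda_UT_i.\tag{8}$$

Put $n=n(i)$ and $d=n(j)-n(i)$. By eq. (6) and $2\mu\le\sigma/16$,

$$U\subseteq\big[y_n,\ y_n+\tfrac{d+2}{16}\sigma\big],\qquad V\subseteq\big[y_{n+d}-\tfrac{d+1}{16}\sigma,\ y_{n+d}\big].$$

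There are two cases.

- Suppose $d=0$. An index is repeated, so $\sigma>\sigma_0$. By Lemma 3(a), $U$ and $V$ lie in one piece, and $\Lambda_U=\Lambda_V$. For $\xi\in[i\delta,j\delta]$ we have $s_i(\xi)-s_j(\xi)\ge(j-i)\delta/R\ge\delta/R$. The upper bound in eq. (5) gives $T_j\ge e^{\zeta\delta/R}T_i$.

- Suppose $d\ge1$. Then $U$ ends by $y_n+d\sigma/4$, and $V$ starts after $y_{n+d}-d\sigma/4$. The interval $H_{n+t}$ starts at least $(t+1)\sigma$ after $y_n$. Hence at most $d/4$ of $H_n,\dots,H_{n+d-1}$ start before the end of $U$. Likewise, at most $d/4$ end after the start of $V$. At least $d/2$ of them lie in between, so $\Lambda_V\ge e^{\eta\sigma d/2}\Lambda_U$. In the integrals, $y_n\le s_i(\xi)\le s_j(\xi)\le y_{n+d}$. The lower bound in eq. (5) and Lemma 3(c) give $T_j\ge e^{-0.03\eta\sigma d}T_i$. Finally, $0.47\,\eta\sigma d\ge\zeta\delta/R$.

This proves eq. (8), and hence eq. (7).

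*Applying the criterion.* For $1\le l<M$, choose $\alpha_l$ strictly above the left side of eq. (7) for all $i<l$, and strictly below the right side for all $j\ge l$. Put $a_0=0$ and $a_j=\alpha_1+\dots+\alpha_j$. Summing increments along $s_i$, and using that $\Phi$ is increasing, gives

$$\Phi(s_{ij}+2\mu)-\Phi(w_i)<a_j-a_i\quad(j>i),\qquad \Phi(w_i)-\Phi(s_{ij}+2\mu)>a_i-a_j\quad(j<i).$$

Each $w_i$ is a contact, so $\Phi(w_i)=g(w_i)$. The interval $[s_{ij}+\mu,s_{ij}+2\mu]$ contains a grid point, so $g(s_{ij}+\mu)\le\Phi(s_{ij}+2\mu)$. Thus eq. (4) holds for all $i\ne j$. By Lemma 1(b), any $\min\{\Delta,M\}$ of the vectors $\phi(x_i)$ are linearly independent. □

Propositions 2 and 3 prove eq. (2). On directed graphs, the lower bound also applies to the *sum of the widths* of a GIN of any depth. To see this, take a star whose edges point to the center. All states of a leaf are functions of its initial value, so they can be concatenated into one map $\phi$. The output at the center is then a function of $\sum_iQ(w_i)\phi(x_i)$.

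**Non-monotone rules.** The hypothesis $f_w>0$ cannot simply be dropped from Proposition 2. If two states order an interval of weights in opposite ways, no width is enough. An example is $f=xw$ on $[-1,1]\times[1/2,1]$.

**Proposition 4.** *Let $f$ be continuous. Suppose that on $[w_1,w_2]$, with $w_1<w_2$, the function $f(x,\cdot)$ is strictly increasing and $f(x',\cdot)$ is strictly decreasing. Then, for all small enough $c$, no layer of any width has precision $c$, even for $\Delta=2$.*

*Proof.* Let $\bar w=(w_1+w_2)/2$, and choose $w_3\in[w_1,w_2]$ with $2Q(w_3)=Q(w_1)+Q(w_2)$. For two neighbors with equal states, the weight lists $(w_1,w_2)$ and $(w_3,w_3)$ have the same aggregated vector. If $w_3\ge\bar w$, their values at state $x$ differ by at least $f(x,\bar w)-f(x,w_1)$. Otherwise, their values at state $x'$ differ by at least $f(x',\bar w)-f(x',w_2)$. Both gaps are positive and independent of the layer. □

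## 4 Conclusion

We have classified the smooth increasing rules by the width that a quantized GIN needs to follow them. Flat rules need one channel at every precision. All others, including earliest arrival under a non-affine congestion profile, need about $\min\{\Delta,c^{-1/2}\}$ channels, however the encoders and decoder are chosen. Since a message that depends jointly on state and weight needs only one channel, this also measures the cost of supplying edge weights through the adjacency matrix.

These results concern representation and give no guarantee about training. We leave open whether the logarithmic factor in eq. (2) can be removed, and what the rate is when each channel has its own edge encoder.

## References

[1] T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym. "Neural Injective Functions for Multisets, Measures and Graphs via a Finite Witness Theorem". *Advances in Neural Information Processing Systems*. 2023.

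[2] D. Bacciu, F. Landolfi, and D. Numeroso. "A Tropical View of Graph Neural Networks". *ESANN*. 2023.

[3] W. Blaschke and G. Bol. *Geometrie der Gewebe*. Springer, 1938.

[4] G. Corso, L. Cavalleri, D. Beaini, P. Liò, and P. Veličković. "Principal Neighbourhood Aggregation for Graph Nets". *Advances in Neural Information Processing Systems*. 2020.

[5] M. Develin, F. Santos, and B. Sturmfels. "On the rank of a tropical matrix". *Combinatorial and Computational Geometry*. MSRI Publications 52, 2005.

[6] A. Dudzik and P. Veličković. "Graph Neural Networks are Dynamic Programmers". *Advances in Neural Information Processing Systems*. 2022.

[7] P. Dworczak and G. Martini. "The Simple Economics of Optimal Persuasion". *Journal of Political Economy* 127.5 (2019).

[8] W. H. Fleming and W. M. McEneaney. "A max-plus-based algorithm for a Hamilton-Jacobi-Bellman equation of nonlinear filtering". *SIAM Journal on Control and Optimization* 38.3 (2000).

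[9] S. Gaubert, W. McEneaney, and Z. Qu. "Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms". *CDC-ECC*. 2011.

[10] R. R. Nerem, S. Chen, S. Dasgupta, and Y. Wang. "Graph neural networks extrapolate out-of-distribution for shortest paths". Preprint, 2025.

[11] D. Numeroso. "Approximate Graph Networks Contain Exact Dynamic Programs". arXiv:2612.44607 (2026).

[12] E. Rosenbluth, J. Tönshoff, and M. Grohe. "Some Might Say All You Need Is Sum". *IJCAI*. 2023.

[13] E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne, and I. Posner. "Universal Approximation of Functions on Sets". *Journal of Machine Learning Research* 23 (2022).

[14] S. Wittig, A. Vasileiou, R. R. Nerem, T. Stoll, F. Geerts, Y. Wang, and C. Morris. "Which Algorithms Can Graph Neural Networks Learn?" arXiv:2602.13106 (2026).

[15] K. Xu, W. Hu, J. Leskovec, and S. Jegelka. "How Powerful are Graph Neural Networks?" *International Conference on Learning Representations*. 2019.

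[16] K. Xu, J. Li, M. Zhang, S. S. Du, K.-i. Kawarabayashi, and S. Jegelka. "What Can Neural Networks Reason About?" *International Conference on Learning Representations*. 2020.
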